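\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bfO}{\mathbf{O}}
\newcommand{\bfo}{\mathbf{o}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\aipw}{\hat{\tau}_n^{\mathsf{AIPW}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Off-policy estimation with adaptively collected data:\\
a short proof of the matching risk bounds}
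\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the finite-sample theory of Lee and Ma for off-policy estimation in adaptive experiments. Their main result bounds the mean-squared error of the augmented inverse propensity weighting (\textsf{AIPW}) estimator by an oracle variance $v_*^2/n$ plus a regression error, and bounds the local minimax risk from below by a constant multiple of $v_*^2/n$. We give short, self-contained proofs of both bounds. The main simplification is in the lower bound, which we obtain from a one-sided linear tilt of the context distribution and a rare contamination of the outcomes. The proof uses no truncation, no exponential tilting and no testing inequality. It also removes a fourth-moment assumption and a sample-size condition, and improves the dependence on the coverage constant $K$ from $K^{-4}$ to $K^{-2}$. The original argument requires the outcome space to be the real line. Ours allows any unbounded outcome space, and an example shows that this is necessary.
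\end{abstract}

\section{Introduction}
\label{sec:intro}

Average treatment effects in causal inference and policy values in contextual bandits are both linear functionals of a conditional mean outcome. Lee and Ma \cite{lee2024off} study how accurately such a functional can be estimated when the policy that collects the data depends on past observations. Their answer has two halves. The \textsf{AIPW} estimator attains the risk $v_*^2/n$ up to an error that online learning can control \cite[Theorems 3.1 and 3.2]{lee2024off}. Conversely, no estimator beats $v_*^2/n$ by more than a constant factor throughout a neighborhood of the true instance \cite[Theorem 4.1]{lee2024off}.

The converse is the harder half. The quantity $v_*^2$ is a sum of two terms, and each raises a difficulty:
\begin{itemize}
    \item \textbf{Perturbing the contexts}: The natural perturbation multiplies the context density by $1+th$ for a centered function $h$, but this factor can be negative. The proof in \cite{lee2024off} therefore truncates $h$, tilts exponentially, and controls the resulting errors with a fourth moment;
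    \item \textbf{Perturbing the outcomes}: A change in the outcome distribution affects all later actions. The divergence between two trajectories then depends on every behavioral policy, whereas a single perturbation must serve for all rounds.
\end{itemize}
We avoid the first difficulty by tilting with the positive or the negative part of $h$. We avoid the second by choosing perturbations under which the law of the trajectory is almost unchanged, whatever the policies are.

\subsection{Main contributions}

Our contributions are as follows:
\begin{itemize}
    \item First, we derive both upper bounds, with their original constants, from one orthogonal decomposition (Theorems \ref{thm:mse} and \ref{thm:oracle}). This is the standard martingale argument, arranged so that no separate mean, variance and covariance computations are needed;
    \item Second, and most importantly, we prove the local minimax lower bound in about a page (Theorem \ref{thm:lower}). The neighborhood is that of \cite{lee2024off}, the hypotheses are weaker, and the constants are better;
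    \item Finally, we show that the lower bound fails in general once the second moments of the alternatives are capped (Proposition \ref{prop:example}). This explains our choice of alternatives, and it exposes a gap in the original proof, which our proof closes.
\end{itemize}

\subsection{Related works}

\paragraph{Off-policy estimation}
The statements proved here are due to Lee and Ma \cite{lee2024off}, apart from the improvements just listed. They build on the i.i.d.\ theory of Mou, Wainwright and Bartlett \cite{mou2022off}, from which they import a truncation lemma. We keep their plan of treating contexts and outcomes separately, and our mean shift is an average of the shifts used in \cite{lee2024off}. The martingale structure of \textsf{AIPW} scores is well known \cite{hadad2021confidence,kato2020efficient}, and our passage from Theorem \ref{thm:mse} to Theorem \ref{thm:oracle} is that of \cite{lee2024off}. When several policies collect the data, efficiency is governed by their average; see \cite{kallus2021optimal} for fixed logging policies and \cite{li2026semiparametric} for locally unbiased estimation in sequential experiments. Proposition \ref{prop:example} is an elementary instance of that phenomenon.

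\paragraph{Lower bounds for estimating a mean}
Comparing two risks by the Cauchy--Schwarz inequality is the method of Chapman and Robbins \cite{chapman1951minimum} and of Brown and Low \cite{brown1996constrained}. Moving a mean by placing a small mass far away is the idea of Bahadur and Savage \cite{bahadur1956nonexistence}. Linear tilts by bounded functions are standard in semi-parametric theory \cite[Chapter 25]{vaart1998asymptotic}, and Dang, Lee, Song and Valiant \cite{dang2023optimality} use a truncated linear tilt to prove instance-wise lower bounds in terms of a trimmed variance. We borrow these ideas, but our proofs invoke no result from these works.

\section{Problem formulation}
\label{sec:formulation}

We work in the model of \cite{lee2024off}. There is a context space $\bbX$, an action space $\bbA$ with a $\sigma$-finite measure $\lambda$, and an outcome space $\bbY\subseteq\bbR$. A \emph{problem instance} $\calI=(\Xi,\Gamma)$ consists of a distribution $\Xi$ on $\bbX$ and a Markov kernel $\Gamma$ from $\bbX\times\bbA$ to $\bbY$. Write $\bfO_i:=(X_1,A_1,Y_1,\dots,X_i,A_i,Y_i)$. Given $\bfO_{i-1}$, round $i\in[n]$ has three steps:
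\begin{enumerate}[label=(\roman*)]
    \item the context $X_i$ is drawn from $\Xi$, independently of the past;
    \item the action $A_i$ is drawn from the $\lambda$-density $\pi_i^*(X_i,\bfO_{i-1};\cdot)$;
    \item the outcome $Y_i$ is drawn from $\Gamma(\cdot\mid X_i,A_i)$.
\end{enumerate}
The \emph{behavioral policies} $\pi_i^*$ are known and are the same for all instances. We write $\bbP_{\calI}$ for the law of $\bfO_n$ and $\bbE_{\calI}$ for the corresponding expectation. For a known function $g:\bbX\times\bbA\to\bbR$, the target is the \emph{off-policy value}
\[
    \tau(\calI):=\bbE_{X\sim\Xi}\big[\langle g(X,\cdot),\mu(\Gamma)(X,\cdot)\rangle\big],
    \qquad
    \mu(\Gamma)(x,a):=\int y\,\Gamma(\rmd y\mid x,a),
\]
where $\langle u,v\rangle:=\int_{\bbA}uv\,\rmd\lambda$. Only instances for which these integrals exist are considered. As inverse propensity weighting requires, $\pi_i^*>0$ wherever $g\neq0$. Ratios with a factor $g$ in the numerator are read as zero where $g=0$.

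The true instance is $\calI^*=(\Xi^*,\Gamma^*)$. We abbreviate $\bbP^*:=\bbP_{\calI^*}$, $\bbE^*:=\bbE_{\calI^*}$, $\tau^*:=\tau(\calI^*)$ and $\mu^*:=\mu(\Gamma^*)$, and we let $\sigma^2(x,a)<\infty$ be the variance of $\Gamma^*(\cdot\mid x,a)$. The importance weights and the sequentially weighted norm are
\[
    W_i:=\frac{g(X_i,A_i)}{\pi_i^*(X_i,\bfO_{i-1};A_i)},
    \qquad
    \|\varphi\|_{(n)}^2:=\frac1n\sum_{i=1}^n\bbE^*\big[W_i^2\varphi^2(X_i,A_i)\big].
\]
The function $h(x):=\langle g(x,\cdot),\mu^*(x,\cdot)\rangle-\tau^*$ has mean zero under $\Xi^*$. The \emph{oracle variance}, taken to be finite throughout, is
\begin{equation}
    \label{eqn:vstar}
    v_*^2:=V+S^2,
    \qquad\text{where}\qquad
    V:=\int h^2\,\rmd\Xi^*
    \quad\text{and}\quad
    S:=\|\sigma\|_{(n)}.
\end{equation}
Lastly, $u^+:=\max\{u,0\}$ and $u^-:=\max\{-u,0\}$ denote positive and negative parts.

\section{Upper bounds: the class of \textsf{AIPW} estimators}
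\label{sec:upper}

For each $i\in[n]$, let $\hat\mu_i:\bbX\times\bbA\to\bbR$ be an estimate of $\mu^*$ computed from $\bfO_{i-1}$. The associated \textsf{AIPW} estimator is
\[
    \aipw:=\frac1n\sum_{i=1}^n\Big[W_i\{Y_i-\hat\mu_i(X_i,A_i)\}+\langle g(X_i,\cdot),\hat\mu_i(X_i,\cdot)\rangle\Big].
\]

\begin{thm}[Mean-squared error; Theorem 3.1 of \cite{lee2024off}]
\label{thm:mse}
For every such sequence $(\hat\mu_i)$,
\begin{equation}
    \label{eqn:mse}
    \bbE^*\big[(\aipw-\tau^*)^2\big]
    \leq\frac1n\bigg\{v_*^2+\frac1n\sum_{i=1}^n\bbE^*\big[W_i^2(\hat\mu_i-\mu^*)^2(X_i,A_i)\big]\bigg\}.
\end{equation}
\end{thm}

To control the last sum, view $(\hat\mu_i)$ as the output of an online learner facing the losses $l_i(\mu):=W_i^2\{Y_i-\mu(X_i,A_i)\}^2$. Its regret against a class $\calF$ of functions on $\bbX\times\bbA$ is
\[
    \mathsf{Regret}(n,\calF):=\sum_{i=1}^nl_i(\hat\mu_i)-\inf_{\mu\in\calF}\sum_{i=1}^nl_i(\mu).
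\]

\begin{thm}[Oracle inequality; Theorem 3.2 of \cite{lee2024off}]
\label{thm:oracle}
For every online learner and every class $\calF$,
\begin{equation}
    \bbE^*\big[(\aipw-\tau^*)^2\big]
    \leq\frac1n\Big\{v_*^2+\frac1n\bbE^*[\mathsf{Regret}(n,\calF)]+\inf_{\mu\in\calF}\|\mu-\mu^*\|_{(n)}^2\Big\}.
\end{equation}
\end{thm}

Both theorems are proved in Appendix \ref{sec:proofs_upper}. Guarantees for particular outcome models follow by inserting known regret bounds, as in \cite[Section 3.5]{lee2024off}.

\section{Lower bounds: local minimax risk}
\label{sec:lower}

\subsection{The instance-dependent lower bound}

Given a function $\delta:\bbX\times\bbA\to\bbR_+$, the neighborhood and the local minimax risk of \cite{lee2024off} are
\begin{align*}
    \calC_\delta(\calI^*)&:=\Big\{(\Xi,\Gamma):\ \mathsf{KL}(\Xi\,\|\,\Xi^*)\leq\frac1n,\ \ |\mu(\Gamma)-\mu^*|\leq\delta\text{ on }\bbX\times\bbA\Big\},\\
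    \calM_n(\calC_\delta(\calI^*))&:=\inf_{T}\ \sup_{\calI\in\calC_\delta(\calI^*)}\bbE_{\calI}\big[\{T-\tau(\calI)\}^2\big],
\end{align*}
where $T$ ranges over all measurable functions of $\bfO_n$. We retain two of the hypotheses made there.

\begin{assumption}[Reference Markov policies]
\label{assumption:reference}
There are $K\geq1$ and probability densities $\overline\pi_i(x,\cdot)$ on $\bbA$ such that, for all $i$, $x$, $a$ and all histories $\bfo_{i-1}$,
\[
    K^{-1}\pi_i^*(x,\bfo_{i-1};a)\leq\overline\pi_i(x,a)\leq K\pi_i^*(x,\bfo_{i-1};a).
\]
\end{assumption}

\begin{assumption}[Neighborhood size]
\label{assumption:size}
Either $S=0$, or for all $i$, $x$ and $a$,
\[
    \sqrt n\,\delta(x,a)\geq\frac{|g(x,a)|\,\sigma^2(x,a)}{\overline\pi_i(x,a)\,S}.
\]
\end{assumption}

\begin{thm}[Local minimax lower bound; cf.\ Theorem 4.1 of \cite{lee2024off}]
\label{thm:lower}
Let $\bbY$ be $\bbR$, or any unbounded subset of $\bbR$. Under Assumptions \ref{assumption:reference} and \ref{assumption:size}, for every $n\geq1$,
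\begin{equation}
    \label{eqn:lower}
    \calM_n(\calC_\delta(\calI^*))\geq\frac{1}{15+4K^2}\cdot\frac{v_*^2}{n}.
\end{equation}
\end{thm}

The proof is in Appendices \ref{subsec:proof_lower}--\ref{subsec:proof_outcome}. The original theorem also assumes that the moment ratio $H_{2\to4}:=(\int h^4\,\rmd\Xi^*)^{1/2}/V$ is finite, and its proof requires $n\geq16H_{2\to4}^2$. Neither condition is needed here. The coefficients of $V/n$ and $S^2/n$ in the two halves of that proof are $(1-2^{-1/2})/2304$ and $1/(8K^4)$; ours are $1/15$ and $1/(4K^2)$.

\subsection{Why must the outcomes be unbounded?}

The statement in \cite{lee2024off} places no condition on $\bbY$, but its proof uses Gaussian alternatives and so presupposes $\bbY=\bbR$. Moreover, $\calC_\delta(\calI^*)$ constrains only the means of the outcomes, and our proof relies on this by using alternatives with large variance. The next result, proved in Appendix \ref{subsec:proof_example}, shows that no proof can avoid such alternatives. It is not used in the proof of Theorem \ref{thm:lower}.

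\begin{prop}
\label{prop:example}
Let $\bbY$ contain at least two points. There are a function $g$, an instance $\calI^*$ with $H_{2\to4}=1$, and constants $\delta,c>0$ with the following property. For every even $n$, there are behavioral policies satisfying Assumptions \ref{assumption:reference} and \ref{assumption:size} with $K=1$ such that:
\begin{enumerate}[label=(\roman*)]
    \item $v_*^2/n\geq c$;
    \item some estimator has mean-squared error at most $\frac4n\sup_{x,a}\int y^2\,\Gamma(\rmd y\mid x,a)$ at every instance $(\Xi,\Gamma)$.
\end{enumerate}
\end{prop}

If $\bbY$ is bounded, the local minimax risk in this example is $O(1/n)$, so \eqref{eqn:lower} fails with any constant depending only on $K$. Apart from the degenerate one-point case, Theorem \ref{thm:lower} therefore covers every outcome space for which the original statement is true.

If $\bbY=\bbR$, the example shows that alternatives with conditional variance $\sigma^2$ cannot establish the bound in general. The Gaussian alternatives of \cite{lee2024off} are of this kind. The gap lies in the Kullback--Leibler computation of \cite[Appendix C.3]{lee2024off}, where the index of the reference policy that defines the perturbation is reused as the index of summation over rounds. That identification is harmless when all the $\overline\pi_i$ coincide. For time-varying reference policies, the theorem remains true, but the optimality it asserts is relative to a neighborhood with unrestricted variances.

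\appendix

\section{Proofs for Section \ref{sec:upper}}
\label{sec:proofs_upper}

Put $N_i:=W_i\{Y_i-\mu^*(X_i,A_i)\}$ and $Z_i:=W_i\,(\mu^*-\hat\mu_i)(X_i,A_i)$. Then $\bbE^*[N_i\mid\bfO_{i-1},X_i,A_i]=0$ and $\sum_i\bbE^*[N_i^2]=nS^2$.

\subsection{Proof of Theorem \ref{thm:mse}}

We may assume that every $Z_i$ is square integrable, since otherwise the bound is infinite. Integrating out $A_i$ gives $\bbE^*[Z_i\mid\bfO_{i-1},X_i]=\langle g(X_i,\cdot),(\mu^*-\hat\mu_i)(X_i,\cdot)\rangle$. Hence
\[
    n(\aipw-\tau^*)=\sum_{i=1}^n\Big\{h(X_i)+\big(Z_i-\bbE^*[Z_i\mid\bfO_{i-1},X_i]\big)+N_i\Big\}.
\]
These $3n$ terms are martingale differences for the filtration that reveals $X_1,A_1,Y_1,X_2,\dots$ one at a time, so they are orthogonal. Conditional centering does not increase a second moment. The second moment of the sum is therefore at most $nV+\sum_i\bbE^*[Z_i^2]+nS^2$, which is \eqref{eqn:mse}. \qed

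\subsection{Proof of Theorem \ref{thm:oracle}}

Since $l_i(\hat\mu_i)=(N_i+Z_i)^2$, conditioning on $(\bfO_{i-1},X_i,A_i)$ gives $\sum_i\bbE^*[l_i(\hat\mu_i)]=nS^2+\sum_i\bbE^*[Z_i^2]$. In the same way, $\sum_i\bbE^*[l_i(\mu)]=nS^2+n\|\mu-\mu^*\|_{(n)}^2$ for each fixed $\mu\in\calF$. Whenever the latter is finite, taking expectations in $\sum_il_i(\hat\mu_i)\leq\mathsf{Regret}(n,\calF)+\sum_il_i(\mu)$ yields
\[
    \sum_{i=1}^n\bbE^*[Z_i^2]\leq\bbE^*[\mathsf{Regret}(n,\calF)]+n\|\mu-\mu^*\|_{(n)}^2.
\]
Insert this into \eqref{eqn:mse} and take the infimum over $\mu$. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{subsec:proof_lower}

Fix an estimator $T$ and a finite number $R$ such that $\bbE_{\calI}[\{T-\tau(\calI)\}^2]\leq R$ for all $\calI\in\calC_\delta(\calI^*)$. By \eqref{eqn:vstar}, the theorem follows on adding the next two bounds.

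\begin{lemma}
\label{lemma:context}
We have $V\leq15\,nR$.
\end{lemma}

\begin{lemma}
\label{lemma:outcome}
Under the hypotheses of Theorem \ref{thm:lower}, we have $S^2\leq4K^2\,nR$.
\end{lemma}

\subsection{Proof of Lemma \ref{lemma:context}}

Assume $V>0$. In this proof, integrals and the $L^2$-norm $\|\cdot\|$ are taken with respect to $\Xi^*$. Let $f$ be whichever of $h^+$ and $h^-$ has the larger norm. Then $|\int fh|=\|f\|^2\geq V/2$. Define
\[
    w:=1+\frac{f-\int f}{\sqrt n\,\|f\|}.
\]
Because $f\geq0$ and $\int f\leq\|f\|$, we have $w\geq0$. Also $\int w=1$, and $\log w\leq w-1$ gives
\[
    \int w\log w\leq\int w^2-1=\frac{\|f\|^2-(\int f)^2}{n\|f\|^2}\leq\frac1n.
\]
Thus $\calI:=(w\,\Xi^*,\Gamma^*)$ belongs to $\calC_\delta(\calI^*)$, and $|\tau(\calI)-\tau^*|=|\int wh|=\|f\|/\sqrt n$.

Only the context distribution has changed, so $L:=\rmd\bbP_{\calI}/\rmd\bbP^*=\prod_{i=1}^nw(X_i)$. The contexts are i.i.d., so $\bbE^*[L^2]\leq(1+1/n)^n\leq e$. By the Cauchy--Schwarz inequality and the risk bounds at $\calI^*$ and $\calI$,
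\[
    \sqrt{\frac{V}{2n}}\leq|\tau(\calI)-\tau^*|
    =\Big|\bbE^*[L\,(T-\tau^*)]-\bbE_{\calI}[T-\tau(\calI)]\Big|
    \leq(\sqrt e+1)\sqrt R.
\]
The claim follows because $2(\sqrt e+1)^2<15$. \qed

\subsection{Proof of Lemma \ref{lemma:outcome}}
\label{subsec:proof_outcome}

Assume $S>0$. Changing the signs of both $g$ and the outcomes if necessary, we may choose a sequence $(y_k)$ in $\bbY$ that tends to $+\infty$. Define
\[
    d:=\frac1n\sum_{i=1}^n\frac{g\,\sigma^2}{\sqrt n\,S\,\overline\pi_i},
    \qquad
    D:=\iint g\,d\ \rmd\lambda\,\rmd\Xi^*.
\]
Then $gd\geq0$, and $|d|\leq\delta$ by Assumption \ref{assumption:size}. Integrating out the actions in the definition of $S$ gives
\[
    S^2=\frac1n\sum_{i=1}^n\bbE^*\bigg[\int_{\bbA}\frac{g^2(X_i,a)\,\sigma^2(X_i,a)}{\pi_i^*(X_i,\bfO_{i-1};a)}\,\rmd\lambda(a)\bigg].
\]
With $\overline\pi_i$ in place of $\pi_i^*$, the right-hand side becomes $\sqrt n\,SD$. Hence Assumption \ref{assumption:reference} gives
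\begin{equation}
    \label{eqn:gap}
    S/K\leq\sqrt n\,D\leq KS<\infty.
\end{equation}

Fix $\epsilon\in(0,1)$, and let $y(x,a)$ be the first term of $(y_k)$ that exceeds $\mu^*(x,a)+|d(x,a)|/\epsilon$. Suppressing the argument $(x,a)$, define two kernels by
\[
    \Gamma_\pm:=(1-p_\pm)\,\Gamma^*+p_\pm\,\mathsf{Dirac}(y),
    \qquad
    p_\pm:=\frac{d^\pm}{y-\mu^*}\in[0,\epsilon].
\]
Their means are $\mu^*+d^\pm$.\footnote{Only the mean of the point mass matters. If $\bbY=\bbR$ and one prefers alternatives with Lebesgue densities, $\mathsf{Dirac}(y)$ may be replaced by the normal law with mean $y$ and variance $1$.} So the instances $\calI_\pm:=(\Xi^*,\Gamma_\pm)$ belong to $\calC_\delta(\calI^*)$. Their values $\tau_\pm:=\tau(\calI_\pm)$ exist because $|gd^\pm|\leq gd$ is integrable, and $\tau_+-\tau_-=D$.

We have $\Gamma_\pm\geq(1-\epsilon)\Gamma^*$ as measures. The law of $\bfO_n$ is a composition of kernels in which the outcome kernel appears $n$ times and the other kernels are unchanged. Therefore $\bbP_{\calI_\pm}\geq(1-\epsilon)^n\,\bbP^*$, and adding the risk bounds at $\calI_+$ and $\calI_-$ gives
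\[
    2R\geq(1-\epsilon)^n\,\bbE^*\big[(T-\tau_+)^2+(T-\tau_-)^2\big]\geq(1-\epsilon)^n\,\frac{D^2}{2}.
\]
Letting $\epsilon\downarrow0$ yields $D^2\leq4R$, and \eqref{eqn:gap} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:example}}
\label{subsec:proof_example}

Take $\bbX=\bbA=\{0,1\}$, with $\lambda$ the counting measure, $\Xi^*$ uniform and $g(x,a)=xa$. For all $(x,a)$, let $\Gamma^*(\cdot\mid x,a)$ be one fixed two-point law on $\bbY$ with mean $m\neq0$ and standard deviation $s>0$. Then $h(x)=m(x-1/2)$, so $H_{2\to4}=1$.

Regardless of the context and the history, play action $1$ with probability $1/n$ in each of the first $n/2$ rounds, and with probability $1/2$ afterwards. Assumption \ref{assumption:reference} holds with $\overline\pi_i=\pi_i^*$ and $K=1$, and
\[
    S^2=\frac{s^2}{2}\cdot\frac{n+2}{2}\geq\frac{ns^2}{4}.
\]
This proves (i) with $c=s^2/4$. The right-hand side in Assumption \ref{assumption:size} is at most $ns^2/S\leq2s\sqrt n$, so that assumption holds with $\delta=2s$.

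For (ii), let $T:=\frac4n\sum_{i>n/2}X_iA_iY_i$. Under an instance $\calI=(\Xi,\Gamma)$, the $n/2$ summands are i.i.d.\ with mean $\tau(\calI)/2$ and second moment at most $B/2$, where $B:=\int y^2\,\Gamma(\rmd y\mid1,1)$. Hence $T$ is unbiased, and its variance is at most $\frac{16}{n^2}\cdot\frac n2\cdot\frac B2=\frac{4B}{n}$. \qed

\end{document}
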